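Claude

*Autonomous unpublished manuscript*

UDC 519.95

# ON THE MEMORY NEEDED TO LEARN PERCEPTRONS OF EXPONENTIALLY SMALL MARGIN

Machines that learn two linearly separable patterns in $\mathbb R^d$ from one stream of independent, identically distributed examples are considered. Running time and the form of the decision rule are unrestricted. For fixed $0<\delta\le1$, large $d$ and margin $\gamma\le\exp(-d^{1+2\delta})$, it is shown that a machine with $d^{2-\delta}\log(1/\gamma)$ bits of memory needs, for some distribution, $2^{\Omega(d^{\delta/4})}$ examples to do appreciably better than guessing. With $O(d^2\log(1/\gamma))$ bits, $O(d)$ examples suffice for constant error. A stretched-exponential lower bound is also obtained for threshold functions of $n$ binary inputs and a memory of $n^{3/2-\delta}$ bits.

## 1. Introduction

In 1964 Vapnik and Chervonenkis [1] gave the perceptron a memory unit. It holds the extreme vectors, now called support vectors, from which the weights are recomputed after each error. Their machine may discard these vectors once learning is over, but must keep them if learning is to continue. In dimension $d$ this is the difference between $d$ numbers and about $d^2$. We ask whether every fast method of learning must bear this expense.

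A distribution of examples $(x,y)$, where $x\in\mathbb R^d$ is a unit vector and $y=\pm1$, has *margin* $\gamma$ if $y\langle w,x\rangle\ge\gamma$ almost surely for some unit vector $w$. For $\gamma\le1/d$, two classical types of machine attain any fixed small error. The first keeps only weights. It uses $O(d\log(1/\gamma))$ bits and, by Novikoff's theorem [2], $O(\gamma^{-2})$ examples. The second stores $O(d)$ rounded examples and separates them [3]. It uses $O(d^2\log(1/\gamma))$ bits.

By a *machine with $S$ bits* we mean any device with $2^S$ states that reads independent examples once, in order. Its new state is an arbitrary measurable, possibly random, function of the old state, the current example and the time. At the end it predicts the label of a fresh example from its state and the vector $x$, by an arbitrary rule. Logarithms are to base 2.

**Theorem.** *There is an absolute constant $c>0$ with the following property. Let $k$ be an integer, and let*

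$$1\le k\le c\sqrt d,\qquad \log\frac1\gamma\ge \frac{dk^4(k+\log d)}{c},\qquad S\le \frac{c\,d^2}{k^4}\log\frac1\gamma. \tag{1}$$

*For every machine with $S$ bits that reads fewer than $2^k$ examples, there is a distribution with margin $\gamma$ on which its prediction is wrong with probability at least $\frac12-2^{-k}$.*

Taking $k$ of order $d^{\delta/4}$ gives the first bound of the abstract. Thus, at these margins, room for $O(d)$ examples permits learning from $O(d)$ examples, while room for $d^{1-\delta}$ examples forces $2^{\Omega(d^{\delta/4})}$, however it is used. The exponent 2 in the memory bound cannot be increased.

The closest earlier lower bounds are of two types. In the first, an adversary supplies the data. Dagan, Kur and Shamir [4] showed that $\Omega(d^2)$ bits are needed to find a separator in one pass over a suitably ordered data set, and asked about extensions to the statistical setting. Blanchard [5] and Yu and Blanchard [6] obtained superpolynomial query bounds for algorithms of small memory that must find a feasible point against an adversarial separation oracle.

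In the second type the examples are independent. Raz [7] proved that parities require quadratic memory or exponentially many examples. Parities, however, are hard to learn by statistical queries, and halfspaces are not [8]. For linear regression to accuracy $\varepsilon$ with subquadratic memory, Sharan, Sidford and Valiant [9] proved that $\Omega(d\log\log(1/\varepsilon))$ examples are needed, and conjectured a greater cost for ill-conditioned data. The bound for isotropic data was raised to $\Omega(d\log(1/\varepsilon))$ in [10]. These regression bounds are polynomial in the dimension and the precision.

Several ideas below are borrowed. Independent subspaces at geometrically separated scales occur in [5]. The alternation of doubling and simplification is modeled on Nisan's generator [11]. Proposition 1 uses the inversion of Gårding–Gindikin integrals, as in [12]. Proposition 2 combines a continuous form of the decomposition into dense pieces [13] with Kaufman's Fourier method for projections (see [14]).

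## 2. Imaging

We write $|X|$ for the Frobenius norm and $\|X\|$ for the operator norm. Balls are Frobenius balls. A *frame* is a matrix with orthonormal columns. Random frames and random orthogonal matrices are uniformly distributed. Assume (1), with $S\ge1$, and put

$$a=2\Big\lfloor\frac d{180k}\Big\rfloor,\quad \ell=4\Big\lfloor\frac a{184k}\Big\rfloor,\quad p=22a,\quad N=4^kd^3,\quad \eta=\gamma^{1/(k+3)},\quad M=2^S.$$

Then $a$ is of order $d/k$, $\ell$ is of order $d/k^2$, and $23k\ell\le a/2$. For any prescribed constant $\lambda$, a sufficiently small $c$ ensures that $d$ is large and

$$M\le\eta^{-a\ell/32},\qquad \eta^\ell\le N^{-\lambda kd^2}. \tag{2}$$

The notation $u\lesssim v$ means $u\le N^{O(d^2)}v$, with an absolute constant in the exponent that does not depend on $c$ or $\lambda$. In particular it absorbs the volumes, and reciprocal volumes, of balls of radius $N^{\pm O(1)}$ in dimension at most $d^2$.

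Let $A_0,\dots,A_k$ be independent and uniform in the unit ball of $\mathbb R^{d\times p}$. Let $e_1$ be the first basis vector, and $J$ the $d\times a$ matrix with first column $e_1$ and all others zero. For $0\le t\le1$ define

$$L(t)=(A_0,\ \eta A_1,\ \dots,\ \eta^kA_k,\ \eta^ktJ).$$

This matrix has $n_0$ columns, where $n_j=(k+1-j)p+a\le d/2$. It is chosen once and is hidden from the machine. Each example is formed from a fresh standard normal vector $g$ and an independent fair sign $y$:

$$z=L(t)g,\qquad x=\frac{z+y\eta^{k+2}e_1}{|z+y\eta^{k+2}e_1|}. \tag{3}$$

Let $t=0$. The columns of the $A_j$ span a uniformly random subspace of dimension at most $d/2$. With probability $1-\exp(-\Omega(d))$ there is therefore a unit vector $w$ orthogonal to it with $\langle w,e_1\rangle\ge1/2$. The event $|z|\le d$ also has probability $1-\exp(-\Omega(d))$. On these two events

$$y\langle w,x\rangle\ge\frac{\eta^{k+2}}{2(d+1)}\ge\gamma. \tag{4}$$

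For $t=\eta$, on the other hand, the label is drowned by noise in the direction $e_1$. We shall show that the machine cannot tell the two cases apart.

## 3. Transition Matrices and Principle of the Proof

A *program* has $M$ states and makes $2^k$ steps. At step $i$ it reads a vector $z$ and changes state according to a stochastic matrix $\Pi_i(z)$. For $M\times M$ matrices we use the submultiplicative norm $\|P\|_*=\max_u\sum_v|P_{uv}|$. Stochastic matrices have norm 1.

A function $G$ from $d\times n$ matrices to $M\times M$ matrices has *width* $b$ and *size* $\Lambda$ if

$$G(L)=\mathbf E\,\Phi(LO),\qquad \sup\|\Phi\|_*\le\Lambda,$$

where $O$ is a random $n\times b$ frame. The entries of $\Phi$ may be negative. Such a function is *right invariant*: $G(LU)=G(L)$ for orthogonal $U$.

If $Z$ has rank at most $b$ and $U$ is a random orthogonal matrix, then $UZ$ is distributed as $OT$, with $T$ depending only on $Z$. Hence, for a signed measure $\nu$ on matrices of rank at most $b$, the function

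$$L\mapsto\int\mathbf E\,\Psi(LUZ)\,d\nu(Z) \tag{5}$$

has width $b$, and size $\sup\|\Psi\|_*$ times the total variation of $\nu$. In particular, the transition matrix $\mathbf E\,\Pi_i(Lg)$ of one step has width $a/2$ and size 1. Taking for $Z$ a pair of independent random frames shows that a product of two functions of width $a/2$ has width $a$, the sizes being multiplied.

We repeatedly double the number of steps. Each doubling raises the width from $a/2$ to $a$. Fixing the next matrix $A_j$ at random brings it back to $a/2$, up to a small error, and this is where the memory bound is used. Each new approximation is built from values of the true, stochastic transition matrix, so the sizes do not accumulate.

One elementary estimate is needed twice. Let $O_1$ consist of the first $p$ rows of a random $n\times b$ frame, where $b\le a$ and $p+a\le n\le d$. Then

$$\mathbf P\{\sigma_{\min}(O_1)<\eta^{1/4}\}\lesssim\eta^{(p-a)/4}\le\eta^\ell. \tag{6}$$

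Indeed, $\mathbf P\{|O_1v|\le2\eta^{1/4}\}\lesssim\eta^{p/4}$ for each unit vector $v$, and it suffices to consider an $\eta^{1/4}$-net of at most $(3\eta^{-1/4})^b$ vectors.

## 4. Learning Regime. Calculation of the Transition Matrix

We begin with a signed measure on matrices of low rank which, on every subspace of dimension $\ell$, imitates a small perturbation of the identity.

**Proposition 1.** *On positive semidefinite $a\times a$ matrices $H$ there exist a probability measure $\omega$, supported on $\|H-I\|\le1/N$, and a signed measure $\omega'$ of variation $N^{O(a^2)}$, supported on $\operatorname{rank}H\le\ell$, $\|H\|\le2$, with the following property. For every $a\times\ell$ frame $V$, their images under $H\mapsto V^THV$ coincide.*

Give $\omega$ the density proportional to $(1-N^2|H-I|^2)_+^{a^2}$ on symmetric matrices. The map $H\mapsto W=V^THV$ is an orthogonal projection. Hence $W$ has a density $h(W)$ proportional to $(1-N^2|W-I|^2)_+^{\sigma}$, where $a^2\le\sigma\le2a^2$.

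The map $X\mapsto XX^T$ takes Lebesgue measure on $\mathbb R^{\ell\times\ell}$ to a multiple of $(\det W)^{-1/2}dW$. Thus, for a suitable multiple $f$ of $(\det W)^{1/2}h(W)$, the function $f(XX^T)=f(X^TX)$ is a probability density under which $XX^T$ has density $h$.

Let $\partial$ be the symmetric matrix of derivatives for which $\partial\exp(\operatorname{tr}\Theta W)=\Theta\exp(\operatorname{tr}\Theta W)$. Put $r=(a-\ell)/2$ and

$$\psi=\big(\pi^{-\ell}\det(-\partial)\big)^rf.$$

This operator has order $r\ell\le a^2/8$ and at most $(\ell!)^r$ terms. The normalizing constant of $f$ and its derivatives of this order are at most $N^{O(a^2)}$, by the product rule and Cauchy's estimates for $(\det W)^{1/2}$ near $I$. So $\psi$ is continuous, vanishes outside $|W-I|\le1/N$, and is bounded by $N^{O(a^2)}$. Moreover,

$$\int_{\mathbb R^{2r\times\ell}}\psi(W+Z^TZ)\,dZ=f(W). \tag{7}$$

To check (7), multiply by $\exp(\operatorname{tr}\Theta W)$, with $\Theta$ positive definite, and integrate over all symmetric $W$. The integral over $Z$ gives the factor $(\pi^\ell/\det\Theta)^r$, and integration by parts gives its reciprocal. The two continuous functions therefore have the same Laplace transform on an open set, and are equal.

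Let $\omega'$ be the image of $\psi(R^TR)\,dR$, $R\in\mathbb R^{a\times\ell}$, under $R\mapsto RR^T$. By rotation invariance and (7), the matrix $X=V^TR$ has density $f(X^TX)$. Hence $V^THV=XX^T$ has density $h$, which proves Proposition 1.

Next we show that every measure that is not too small has a piece with smooth projections. Write $\|f\|_{(\ell)}^2$ for the sum of the squared $L^2$ norms of the derivatives of $f$ of order at most $\ell$, and put $\varepsilon_0=\eta^{a\ell/16}$.

**Proposition 2.** *Let $(q,b)$ be $(22a,9a)$ or $(6a,a)$, and let $\mathbb B$ be the unit ball of $\mathbb R^{a\times q}$. Let $\mu$ be a positive measure of mass at least $\varepsilon_0$ that does not exceed the uniform probability measure on $\mathbb B$. Then there is an ellipsoid $X_0+\alpha\mathbb B$, with $\alpha$ an invertible $a\times a$ matrix, such that:*

*(a) its $\mu$-mass is at least $\varepsilon_0^2/4$, and at most $\ell/4$ singular values of $\alpha$ are below $\eta^{1/8}$;*

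*(b) if $X_0+\alpha X$ is distributed as the normalized restriction of $\mu$ to the ellipsoid, then the density $f_\Gamma$ of $X\Gamma$ satisfies $\mathbf E_\Gamma\|f_\Gamma\|_{(\ell)}^2\lesssim1$. Here $\Gamma$ may be a random $q\times b$ frame, or the $q\times b$ matrix $\binom{I}{\Gamma'}$ with $\Gamma'$ uniform in the unit ball.*

Among ellipsoids with $\|\alpha\|\le1$, choose one for which $\mu(X_0+\alpha\mathbb B)/|\det\alpha|^{q/2}$ is at least half its supremum. Comparison with $\mathbb B$ gives

$$\tfrac12\varepsilon_0|\det\alpha|^{q/2}\le\mu(X_0+\alpha\mathbb B)\le|\det\alpha|^q.$$

Hence $|\det\alpha|^{q/2}\ge\varepsilon_0/2$, and the mass is at least $\varepsilon_0^2/4$. More than $\ell/4$ singular values below $\eta^{1/8}$ would give $|\det\alpha|^{q/2}<\eta^{3a\ell/32}<\varepsilon_0/2$. This proves (a).

By the choice of the ellipsoid,

$$\mathbf P\{X\in X_1+\beta\mathbb B\}\le2|\det\beta|^{q/2}$$

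for all $X_1$ and all invertible $\beta$ with $\|\beta\|\le1$. Let $X'$ be an independent copy of $X$. For $\xi\in\mathbb R^{a\times b}$ put $\beta=(I+\xi\xi^T)^{-1/2}$. If $|\xi^T(X-X')|\le i$, then $X\in X'+(i+2)\beta\mathbb B$, and this set is covered by $(2i+5)^{aq}$ translates of $\beta\mathbb B$. For a standard normal matrix $\Gamma$ we therefore have

$$\mathbf E_\Gamma|\widehat f_\Gamma(\xi)|^2=\mathbf E\exp\big(-\tfrac12|\xi^T(X-X')|^2\big)\le2(\det\beta)^{q/2}\sum_{i\ge1}e^{-(i-1)^2/2}(2i+5)^{aq}\lesssim\det(I+\xi\xi^T)^{-q/4}.$$

Now $1+|\xi|^2\le\det(I+\xi\xi^T)$ and $q/4-\ell\ge(a+b)/2$. By Plancherel's theorem the density exists for almost every $\Gamma$, and

$$\mathbf E_\Gamma\|f_\Gamma\|_{(\ell)}^2\lesssim\int\det(I+\xi\xi^T)^{-(a+b)/2}d\xi\lesssim1.$$

The last integral is taken one column at a time, using

$$\int_{\mathbb R^a}\det(P+vv^T)^{-s/2}dv=O(1)(\det P)^{-(s-1)/2}\qquad(s\ge a+1).$$

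Finally, let $\Gamma$ have either law in (b), and let $T$ be independent and uniform in the ball $|T-I|\le1/2$ of $\mathbb R^{b\times b}$. Then $\Gamma T$ has density $\lesssim$ the standard normal density. For frames this follows by comparing the laws of the Gram matrices, since both distributions are rotation invariant. For $\binom I{\Gamma'}$ it follows from the Jacobian $|\det T|^{q-b}$. Since $\|f_\Gamma\|_{(\ell)}\lesssim\|f_{\Gamma T}\|_{(\ell)}$, Proposition 2 is proved.

Call a signed measure $\kappa$ on $a\times a$ matrices $D$ an *$(r,\tau)$-null measure* if it has variation at most 1, is supported in a ball of radius $\tau$ with any center, and has $\widehat\kappa(\xi)=0$ whenever $\operatorname{rank}\xi\le r$. The property is preserved by translation, transposition and multiplication by orthogonal matrices.

**Proposition 3.** *Let $\kappa$ be $(r,\tau)$-null, where $r\le\ell$ is a positive integer.*

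*(a) If an invertible matrix $\alpha$ has at most $\rho\le r$ singular values below $\theta$, then the image of $\kappa$ under $D\mapsto\alpha^{-1}D$ is an average of $(r-\rho,\tau/\theta)$-null measures.*

*(b) If $f$ is supported in a ball of radius 2, then $\|f*\kappa\|_{L^1}\lesssim\tau^r\|f\|_{(\ell)}$.*

For (a) we may take $\alpha$ diagonal. Let $s$ denote the rows of $D$ that correspond to the small singular values. Disintegrate $\kappa=\int\kappa_s\,d\nu(s)$, where $\nu$ is a probability measure and each $\kappa_s$ has variation at most 1. If $\operatorname{rank}\xi\le r-\rho$ and $\xi'$ is supported on those rows, then

$$0=\widehat\kappa(\xi+\xi')=\int e^{i\langle\xi',s\rangle}\widehat\kappa_s(\xi)\,d\nu(s).$$

Hence $\widehat\kappa_s(\xi)=0$ for almost every $s$. Using a countable dense set of $\xi$ and continuity, we get this for all such $\xi$ at once. On the support of $\kappa_s$ the exceptional rows are constant, and $\alpha^{-1}$ stretches the other rows by at most $1/\theta$.

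For (b), center the ball at zero. The image of $\kappa$ under projection onto any $r$ entries is zero, because a matrix with $r$ nonzero entries has rank at most $r$. So $\kappa$ annihilates polynomials of degree below $r$. Taylor's formula for $f(\cdot-D)$ in $L^1$ leaves only the remainder of order $r$. On a ball of radius 2, the $L^1$ norms of the derivatives are $\lesssim$ their $L^2$ norms. This proves Proposition 3.

The next two propositions show that a bounded memory cannot detect a null measure behind a random linear mask. The index $v$ is the state after a group of steps, and the index $u$ is the state before it.

**Proposition 4.** *Let $C$ be a random $9a\times a$ frame, let $\sum_{v=1}^M|\varphi_v(C,Y)|\le1$ everywhere, and let $\kappa$ be $(3\ell/4,\eta^{3/8})$-null. Then, with $B\in\mathbb R^{a\times9a}$,*

$$\int_{|B|\le1}\sum_v\Big|\mathbf E_C\int\varphi_v(C,BC+D)\,d\kappa(D)\Big|\,dB\lesssim\eta^{\ell/8}.$$

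By translating the $\varphi_v$ we may center $\kappa$ at zero. Split $C$ into blocks $C_0,C_1,C_2$ of $2a$, $5a$ and $2a$ rows, so that $BC=B_0C_0+B_1C_1+B_2C_2$. By the standard formula for a block of a random orthogonal matrix [15], the pair $(C_0,C_1)$ has a density $h$ proportional to $\det(I-C_0^TC_0-C_1^TC_1)^{(a-1)/2}$ on the set where this matrix is positive definite. Thus $h\lesssim1$.

Fix $B_2$ and $C_0$. On the ball of radius $d$ in the space of $a\times6a$ matrices $X=(Y^T,C_1^T)$, let $\mu_v$ be the signed measure with density

$$h(C_0,C_1)\,\mathbf E[\varphi_v(C,Y+B_2C_2)\mid C_0,C_1].$$

Put $\Gamma=\binom{I}{-B_1^T}$, so that $X\Gamma=(Y-B_1C_1)^T$, and let $\mu_v^\Gamma$ be the density of the image of $\mu_v$ under $X\mapsto X\Gamma$. Let $\kappa'$ be the image of $\kappa$ under $D\mapsto-D^T$. The integral over $C_1,C_2,D$ in the proposition equals

$$(\mu_v^\Gamma*\kappa')\big((B_0C_0)^T\big).$$

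Only points with $|Y|\le3$ and $|C_1|\le\sqrt a$ occur here, so the restriction to the ball loses nothing.

The image of Lebesgue measure on $|B_0|\le1$ under $B_0\mapsto B_0C_0$ has density $\lesssim\det(C_0^TC_0)^{-a/2}$. The integral of this factor over $\|C_0\|\le1$ is $\lesssim1$. Indeed, by Gram–Schmidt it is a product of distances to the power $-a$, each taken in dimension at least $a+1$. It therefore suffices to prove

$$\sum_v\mathbf E_\Gamma\|\mu_v^\Gamma*\kappa'\|_{L^1}\lesssim\eta^{\ell/8}. \tag{8}$$

Shrink both spaces by the factor $d$ and divide the measures by a constant $\lesssim1$. Then $\sum_v|\mu_v|$ does not exceed the uniform probability measure on the unit ball. From the positive part of $\mu_v$, and likewise from its negative part, repeatedly remove the restriction to an ellipsoid given by Proposition 2. After finitely many removals the remaining mass is below $\varepsilon_0$.

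Consider a removed piece, with matrix $\alpha$. After a translation and multiplication by $\alpha^{-1}$, its projection is its mass times $f_\Gamma$. By Proposition 3(a), the same multiplication turns $\kappa'$ into an average of $(\ell/2,\eta^{1/4})$-null measures. These changes of variable preserve total variation. By Propositions 3(b) and 2(b), the piece contributes $\lesssim\eta^{\ell/8}$ times its mass to (8).

The masses of all the pieces sum to at most 1. The remainders contribute at most $2M\varepsilon_0\le2\eta^{a\ell/32}$, by (2). This proves (8) and Proposition 4.

**Proposition 5.** *Let $B$ be uniform in the unit ball of $\mathbb R^{a\times p}$ and let $C$ be a random $p\times a$ frame. Let $\varphi(C,Y)$ be an $M\times M$ matrix function with $\|\varphi\|_*\le1$, and let $\kappa$ be $(\ell,\eta^{1/2})$-null. Then*

$$\mathbf E_B\Big\|\mathbf E_C\int\varphi(C,BC+D)\,d\kappa(D)\Big\|_*\lesssim\eta^{\ell/16}.$$

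Let $R_u(B)\le1$ be the sum of the absolute values in row $u$ of the matrix inside the norm. Take any set of matrices $B$ of probability at least $\varepsilon_0$, and apply Proposition 2 to the uniform measure restricted to it. We obtain a random element $B=X_0+\alpha X$ of that set.

Write $C=\Gamma C'$, where $\Gamma$ and $C'$ are independent random frames of sizes $p\times9a$ and $9a\times a$. Then $R_u(B)\le\mathbf E_\Gamma R_{u,\Gamma}(X\Gamma)$, where

$$R_{u,\Gamma}(B')=\sum_v\Big|\mathbf E_{C'}\int\varphi_{uv}\big(\Gamma C',\,X_0\Gamma C'+\alpha(B'C'+\alpha^{-1}D)\big)\,d\kappa(D)\Big|\le1.$$

By Proposition 3(a), the image of $\kappa$ under $\alpha^{-1}$ is an average of $(3\ell/4,\eta^{3/8})$-null measures. Proposition 4 gives $\int_{|B'|\le1}R_{u,\Gamma}\,dB'\lesssim\eta^{\ell/8}$ for every $\Gamma$. By Cauchy–Schwarz and Proposition 2(b),

$$\mathbf E\,R_u(B)\le\mathbf E_\Gamma\int R_{u,\Gamma}f_\Gamma\,dB'\le\varepsilon_1,\qquad\varepsilon_1=N^{O(d^2)}\eta^{\ell/16}.$$

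The number $\varepsilon_1$ does not depend on the chosen set. Consequently the set $\{R_u>\varepsilon_1\}$ has probability below $\varepsilon_0$. For uniform $B$ we obtain $\mathbf E\max_uR_u\le\varepsilon_1+M\varepsilon_0$, which with (2) proves Proposition 5.

Let $n=ma$ with $m\le23k$. Define measures $\Omega$ and $\Omega'$ on $n\times n$ matrices by putting

$$H=U\operatorname{diag}(H_1,\dots,H_m)U^T,$$

where $U$ is a random orthogonal matrix and the blocks carry the product measure $\omega^{\otimes m}$ or $\omega'^{\otimes m}$, respectively. Then $\Omega$ is a probability measure supported on $\|H-I\|\le1/N$. The signed measure $\Omega'$ has variation $\lesssim1$ and is supported on $\|H\|\le2$, $\operatorname{rank}H\le m\ell\le a/2$.

**Proposition 6.** *Let $G$ be a function of $d\times(p+n)$ matrices, with $p+n\le d$, of width $a$ and size 1. Let $A$ be uniform in the unit ball of $\mathbb R^{d\times p}$. For every $d\times n$ matrix $L$ with $\|L\|\le2$,*

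$$\mathbf E_A\Big\|\int G(A,\eta LH^{1/2})\,d(\Omega-\Omega')(H)\Big\|_*\lesssim\eta^{\ell/16}.$$

Fix $U$ and replace $\omega$ by $\omega'$ one block at a time, keeping the other blocks fixed. By right invariance it suffices to bound the expected norm of

$$\int\mathbf E_Q\,G(A,\ \eta KH^{1/2}Q,\ K')\,d(\omega-\omega')(H).$$

Here $K$ and $K'$ are fixed, $K$ is $d\times a$ with $\|K\|\le2$, and $Q$ is a random orthogonal $a\times a$ matrix. After rotating $\mathbb R^d$ we may assume that only the first $a$ rows of $K$ are nonzero. Denote this block by $\bar K$.

In the representation $G(\cdot)=\mathbf E\,\Phi(\cdot\,O)$, split the rows of $O$ into $O_1,O_2,O_3$, matching the three arguments. Write $O_1=CT$ with $T=(O_1^TO_1)^{1/2}$. Then $C$ is a random $p\times a$ frame independent of $(T,O_2,O_3)$. By (6), the event $\|T^{-1}\|>\eta^{-1/4}$ contributes $\lesssim\eta^\ell$.

Fix $(T,O_2,O_3)$ outside that event, and also fix the last $d-a$ rows of $A$. At the cost of a factor $\lesssim1$, the first $a$ rows may be taken to form a matrix $B$ uniform in the unit ball. The value of $\Phi$ now has the form $\varphi(C,BC+D)$, where

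$$D=\eta\bar KH^{1/2}QO_2T^{-1},\qquad |D|\le4\sqrt a\,\eta^{3/4}\le\eta^{1/2}.$$

Let $\kappa$ be the signed distribution of $D$ induced by $\omega-\omega'$ and $Q$. If $\operatorname{rank}\xi\le\ell$, choose an $a\times\ell$ frame $V$ whose span contains the columns of $\bar K^T\xi$. Then $\langle\xi,D\rangle$ depends on $H$ and $Q$ only through $V^TH^{1/2}Q$. For fixed $H$, the law of this matrix depends only on $V^THV$. Hence $\widehat\kappa(\xi)=0$ by Proposition 1.

Thus $\kappa$ is an $(\ell,\eta^{1/2})$-null measure times a constant $\lesssim1$, and Proposition 5 completes the proof.

We can now calculate the transition matrix of a whole program. Divide its steps into dyadic intervals. To each interval of length $2^j$ we assign a function $F_j$ of $d\times n_j$ matrices, which also depends on $A_0,\dots,A_{j-1}$. For the single step $i$, put $F_0(L)=\mathbf E\,\Pi_i(Lg)$. If the two halves of an interval have functions $F_j$ and $F_j'$, put

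$$F_{j+1}(L)=\int(F_jF_j')(A_j,\eta LH^{1/2})\,d\Omega(H). \tag{9}$$

All these functions are right invariant, and all their values are stochastic matrices.

**Proposition 7.** *For the interval of all $2^k$ steps there is a function $G_k$, depending on $A_0,\dots,A_{k-1}$, of width $a/2$ and size $\lesssim1$, such that for every $L$ with $\|L\|\le2$,*

$$\mathbf E\,\|F_k(L)-G_k(L)\|_*\le\eta^{\ell/32}.$$

Put $G_0=F_0$, and define $G_{j+1}$ by the right side of (9) with $\Omega'$ in place of $\Omega$. The integrand is stochastic and right invariant. By (5), every $G_j$ therefore has width $a/2$ and size $\lesssim1$, uniformly in $j$ and in the matrices $A_i$.

Let $\Delta_j$ be the supremum of $\mathbf E\|F_j(L)-G_j(L)\|_*$ over intervals of length $2^j$ and over $\|L\|\le2$. We have

$$F_{j+1}(L)-G_{j+1}(L)=\int(F_jF_j')(A_j,\eta LH^{1/2})\,d(\Omega-\Omega')(H).$$

The argument $(A_j,\eta LH^{1/2})$ has norm at most 2 and is independent of $A_0,\dots,A_{j-1}$. Also,

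$$F_jF_j'-G_jG_j'=(F_j-G_j)F_j'+G_j(F_j'-G_j').$$

So replacing $F_jF_j'$ by $G_jG_j'$ in the integral costs $\lesssim\Delta_j$ in expected norm.

For fixed $A_0,\dots,A_{j-1}$, the function $G_jG_j'$ has width $a$ and size $\lesssim1$, and Proposition 6 applies to it. Hence $\Delta_{j+1}\lesssim\Delta_j+\eta^{\ell/16}$. Since $\Delta_0=0$, we obtain $\Delta_k\le N^{O(kd^2)}\eta^{\ell/16}$. For large $\lambda$, (2) now gives Proposition 7.

## 5. Recognition Regime

We first consider recognizing, from unlabeled vectors, whether $e_1$ lies in the subspace from which they are drawn. Give the program an initial state and a set of accepting states. Let $P(t)$ be its probability of acceptance on independent inputs $z=L(t)g$, averaged over $A_0,\dots,A_k$.

**Proposition 8.** *For every program, $|P(0)-P(\eta)|\le2^{-k-1}$.*

Unwinding (9) shows that $F_k(A_k,tJ)$ is the transition matrix of the program when its $i$th input is $L(t)W_ig_i$. Here $W_i$ is a product of $k$ matrices $\operatorname{diag}(I,H^{1/2})$, one for each dyadic interval of length greater than 1 that contains $i$. In particular $\|W_i-I\|\le2k/N$.

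Conditionally on these matrices, Pinsker's inequality bounds the total variation distance between $W_ig_i$ and $g_i$ by $O(k\sqrt d/N)$. Let $\widetilde P(t)$ be the average acceptance probability calculated from $F_k(A_k,tJ)$. Summing over the $2^k$ steps gives

$$|P(t)-\widetilde P(t)|\le2^{-k-3}. \tag{10}$$

By Proposition 7, $\widetilde P(t)$ is within $\eta^{\ell/32}$ of

$$\mathbf E\,\varphi(A_kO_1+tJO_2).$$

Here $\varphi$ is a scalar function with $|\varphi|\lesssim1$ that does not depend on $t$, and $O_1,O_2$ are the first $p$ and last $a$ rows of a random frame with $a/2$ columns.

Write $O_1=CT$ as before. By (6), discarding the event $\|T^{-1}\|>\eta^{-1/4}$ costs $\lesssim\eta^\ell$. For fixed $O_1,O_2$, the matrix $A_kC$ has density proportional to $(1-|X|^2)_+^{d(p-a/2)/2}$, whose derivatives of order $\ell$ have $L^1$ norm $\lesssim1$. The parameter $t$ translates this density by $tJO_2T^{-1}$. For $t\le\eta^{1/2}$ the translation has length at most $\eta^{1/4}$.

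By Taylor's formula there is therefore a polynomial $Q$ of degree below $\ell$ with

$$|\widetilde P(t)-Q(t)|\le\eta^{\ell/32}+N^{O(d^2)}\eta^{\ell/4}\le2\eta^{\ell/32}\qquad(0\le t\le\eta^{1/2}).$$

As $\widetilde P$ is a probability, $|Q|\le2$ on this interval. Markov's inequality for the derivative of a polynomial gives $|Q'|\le4\ell^2\eta^{-1/2}$ there. Hence, by (2),

$$|\widetilde P(\eta)-\widetilde P(0)|\le4\eta^{\ell/32}+4\ell^2\eta^{1/2}\le2^{-k-2}.$$

Together with (10), this proves Proposition 8.

## 6. Distinction Regime

We return to distinguishing two patterns and prove the theorem. Given a machine, construct the following program. On reading $z$, it draws a fair sign $y$ and forms $x$ by (3). During the first $2^k-1$ steps it passes $(x,y)$ to the machine, which ignores any surplus examples. At the last step it accepts if the machine predicts $y$ correctly from $x$. This program has $M$ states.

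For $t=\eta$, the last input contains an independent normal component of standard deviation $\eta^{k+1}$ along $e_1$, while the label shifts it by only $\pm\eta^{k+2}$. Thus $P(\eta)\le\frac12+\eta$, and Proposition 8 gives

$$P(0)\le\tfrac12+\eta+2^{-k-1}.$$

For $t=0$, condition the matrices $A_j$ and all the inputs on the events used in (4). This changes the probability of a correct answer by at most $2^k\exp(-\Omega(d))$. Since $k\le c\sqrt d$, that probability remains at most $\frac12+2^{-k}$. The same bound therefore holds for some fixed admissible choice of $A_0,\dots,A_k$. For that choice the examples are independent and identically distributed, and have margin $\gamma$. The theorem is proved.

The perceptron of [1] can be operated with binary neuron outputs. For this case we have the following consequence.

**Proposition 9.** *Let $0<\delta\le1/2$, let $n$ be sufficiently large in terms of $\delta$, and put $k=\lfloor n^{\delta/7}\rfloor$. For every machine with at most $n^{3/2-\delta}$ bits that reads fewer than $2^k$ examples, there are a linear threshold function and a distribution on $\{0,1\}^n$ for which its prediction is wrong with probability at least $\frac12-2^{-k}$.*

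Take $d=\lfloor(cn/(3k^5))^{1/2}\rfloor$ and $\log(1/\gamma)=2dk^5/c$. The memory allowed by (1) is then $2d^3k=\Omega(n^{3/2-13\delta/14})$, and the other conditions of (1) hold for large $n$.

Round each coordinate of $x$ to accuracy $\gamma/(2\sqrt d)$ and write it in binary, using at most $3dk^5/c$ digits. This takes at most $n$ bits in all, and we pad with zeros. Rounding preserves the sign of $\langle w,x\rangle$, and the rounded vector is an affine function of the bits. The label is therefore a threshold function of the bits. A machine contradicting Proposition 9 would contradict the theorem.

Two restrictions remain. The margin must be exponentially small to absorb the factors $N^{O(d^2)}$, so nothing is asserted for margins $d^{-O(1)}$. For the same reason, the exponent obtained for binary inputs is $3/2$, whereas storing $O(n)$ examples takes $O(n^2)$ bits. We have not determined whether $3/2$ can be replaced by 2.

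## LITERATURE CITED

1. V. N. Vapnik and A. Ya. Chervonenkis, On a Class of Perceptrons, Avtomatika i Telemekhanika, 25, No. 1 (1964).
2. A. B. J. Novikoff, On Convergence Proofs on Perceptrons, Proc. Symposium on the Mathematical Theory of Automata (1962).
3. V. N. Vapnik and A. Ya. Chervonenkis, On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities, Theory Probab. Appl., 16, No. 2 (1971).
4. Y. Dagan, G. Kur, and O. Shamir, Space Lower Bounds for Linear Prediction in the Streaming Model, arXiv:1902.03498 (2019).
5. M. Blanchard, Gradient Descent is Pareto-Optimal in the Oracle Complexity and Memory Tradeoff for Feasibility Problems, arXiv:2404.06720 (2024).
6. J. Yu and M. Blanchard, Exponential Memory/Query-Complexity Tradeoffs in High-Accuracy Feasibility Problems, arXiv:2611.29320 (2026).
7. R. Raz, Fast Learning Requires Good Memory: A Time-Space Lower Bound for Parity Learning, Proc. FOCS (2016).
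8. A. Blum, A. Frieze, R. Kannan, and S. Vempala, A Polynomial-Time Algorithm for Learning Noisy Linear Threshold Functions, Algorithmica, 22 (1998).
9. V. Sharan, A. Sidford, and G. Valiant, Memory-Sample Tradeoffs for Linear Regression with Small Error, arXiv:1904.08544 (2019).
10. OpenAI, Memory and Precision in Noiseless Gaussian Regression, preprint, github.com/openai/math (2026).
11. N. Nisan, Pseudorandom Generators for Space-Bounded Computation, Combinatorica, 12, No. 4 (1992).
12. E. Grinberg and B. Rubin, Radon Inversion on Grassmannians via Gårding–Gindikin Fractional Integrals, Ann. of Math., 159, No. 2 (2004).
13. M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, Rectangles Are Nonnegative Juntas, SIAM J. Comput., 45, No. 5 (2016).
14. P. Mattila, Fourier Analysis and Hausdorff Dimension, Cambridge University Press (2015).
15. M. L. Eaton, Group Invariance Applications in Statistics, Ch. 7, Institute of Mathematical Statistics (1989).
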